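**Research article**

Claude

*Autonomous unpublished manuscript*

# An exponential gap between variational and general monotone equations with two-variable nonlinearities

**Abstract:** We count the function evaluations needed to solve a convex constrained monotone system $Ax+\Phi(x)=0$ in $\mathbb R^n$. Here $A$ is a known monotone matrix, and $\Phi$ is an unknown monotone Lipschitz map acting on disjoint blocks of one or two variables. Let $L$ bound $\|A\|$ and the Lipschitz constant of $\Phi$, and let $R$ bound the initial distance to a feasible solution. If each block is a convex gradient or a convex–concave saddle operator, of known type, then $O(\log^8(2nLR/\epsilon))$ evaluations produce a feasible point with residual at most $\epsilon$. The method also solves logarithmically many explicit convex programs, whose cost is not counted. If the blocks are merely monotone, every randomized algorithm needs $(nLR/\epsilon)^c$ evaluations in the worst case, for an absolute constant $c>0$. This holds even for unconstrained strongly monotone systems. In this class, general monotone equations are therefore exponentially harder than minimization and saddle-point problems.

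**Keywords:** monotone equations; convex constraints; derivative-free methods; evaluation complexity; saddle-point problems; partial separability

**Mathematics Subject Classification:** 47H05, 65H10, 68Q17, 90C25, 90C60

## 1. Introduction

We study the problem

$$\mathcal H(x)=0,\qquad x\in\psi, \tag{1.1}$$

where $\psi\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\mathcal H:\mathbb R^n\to\mathbb R^n$ is monotone:

$$(\mathcal H(x)-\mathcal H(y))^T(x-y)\ge 0\quad\text{for all }x,y. \tag{1.2}$$

Norms are Euclidean throughout.

Derivative-free methods for (1.1) commonly combine a search direction from unconstrained minimization with the projection step of Solodov and Svaiter [2]. Abdullahi et al. [1] do this with a conjugate descent direction. Their motivation is the widely held view that methods for minimization carry over to monotone equations.

Known complexity bounds largely support this view. For unstructured problems with condition number $\kappa$, the optimal number of evaluations scales as $\sqrt\kappa$ for gradient systems. It scales as $\kappa$ both for saddle-point problems and for general monotone systems [3–5]. Lee, Ryu and Yun [6] interpolate between these rates. Cutting-plane methods treat all three classes alike, at a cost polynomial in $n$ [7].

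Practical systems have more structure. Ten of the twelve test problems in [1] consist of a linear map and a componentwise nonlinearity. We therefore consider

$$\mathcal H(x)=Ax+\Phi(x),\qquad \Phi(x)=\big(\Phi_1(x^1),\dots,\Phi_m(x^m)\big), \tag{1.3}$$

where each block $x^i$ has one or two coordinates. The algorithm knows $\psi$, the partition into blocks, and the matrix $A$, which satisfies $x^TAx\ge0$ for all $x$. The maps $\Phi_i$ are monotone and Lipschitz, and are accessible only through evaluations of $\mathcal H$ at points of $\mathbb R^n$. Since $A$ is known, one evaluation answers one freely chosen query to each $\Phi_i$.

Call a block *variational* if it has one of two forms:

- $\Phi_i=\nabla\varphi$, with $\varphi$ convex;
- $\Phi_i(a,b)=(\partial_a\varphi,-\partial_b\varphi)$, with $\varphi$ convex in $a$ and concave in $b$.

Every scalar block is variational. With $L$, $R$ and $\epsilon$ as in the abstract, we prove two results.

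- **Theorem 3.1.** If all blocks are variational, of known type, and (1.1) is solvable, then $O(\log^8(2nLR/\epsilon))$ evaluations suffice. Neither strong monotonicity nor sparsity of $A$ is needed.
- **Theorem 4.1.** For general monotone blocks of size two, $(nLR/\epsilon)^c$ evaluations are necessary in the worst case, even with randomization.

We know of no earlier superpolynomial separation in evaluation complexity between monotone equations and convex–concave saddle-point problems.

The closest earlier work concerns partially separable minimization [8]. For univariate terms, Hochbaum and Shanthikumar [9] obtained logarithmic dependence on the accuracy, with a bound involving subdeterminants of the constraint matrix. Iterative refinement gives logarithmically many outer steps for suitable univariate losses [10, 11]. For $m$ convex terms of bounded size, Dong et al. [12] use $\widetilde O(m)$ queries to individual terms, chosen sequentially. They also discuss interior-point methods with $\widetilde O(\sqrt m)$ iterations. Theorem 3.1 needs only polylogarithmically many batches of queries for two-variable terms, and it allows nonsymmetric coupling.

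Earlier lower bounds for parallel convex optimization hide information in high-dimensional directions [13, 14]. In Theorem 4.1, every unknown map has just two variables.

## 2. Motivation and derivation

The method minimizes a convex measure of the error. This measure is a known quadratic plus unknown convex functions of two variables, and we show that such functions can be modelled well enough from few samples.

In Sections 2 and 3 all blocks are variational. Move the starting point to the origin, absorbing a constant into $\Phi$, and rescale so that $L=R=1$ and $0<\epsilon\le1$. Pad scalar blocks with a dummy coordinate. The set $X=\{x\in\psi:\|x\|\le1\}$ then contains $0$ and a solution $\bar x$, and $\|\Phi(0)\|=\|\mathcal H(0)\|\le2$. Put

$$\mu=\frac{\epsilon^2}{25},\qquad \tau=\frac{\mu}{100m},\qquad \delta=\frac1{200},\qquad \Lambda=\log\frac{2n}{\epsilon}.$$

A quantity is called *polynomial* if it is at most $(2n/\epsilon)^C$ for an absolute constant $C$.

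The map $T_i=\Phi_i+\mu I$ is $\mu$-strongly monotone and $2$-Lipschitz. Given $x^i=(a,b)$ and $h^i=(h_1,h_2)$, define $u,v\in\mathbb R^2$ and a convex function $f_i$ as follows.

- For a gradient block, let $u=x^i$, $v=h^i$ and $\nabla f_i=T_i$.
- For a saddle block, write $T_i=(\partial_a\varphi,-\partial_b\varphi)$. Let $u=(a,h_2)$, $v=(h_1,b)$ and $f_i(a,h_2)=\max_b\{\varphi(a,b)+h_2b\}$.

The second case is Rockafellar's partial conjugation [15], and the conjugate function is $f_i^*(h_1,b)=\max_a\{h_1a-\varphi(a,b)\}$.

In both cases, $h^i=T_i(x^i)$ is equivalent to $v=\nabla f_i(u)$. The rearrangement of coordinates preserves the pairing, so differences along the graph satisfy

$$\Delta u^T\Delta v=(\Delta x^i)^T\Delta h^i\ge\frac{\mu}{5}\big(\|\Delta u\|^2+\|\Delta v\|^2\big). \tag{2.1}$$

Thus $\nabla f_i$ and $\nabla f_i^*$ are $(\mu/5)$-strongly monotone and $(5/\mu)$-Lipschitz.

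Take $h=-Ax$, and let $u_i(x)$ and $v_i(x)$ be the resulting linear functions of $x$. Define

$$g_i(x)=f_i(u_i(x))+f_i^*(v_i(x))-u_i(x)^Tv_i(x),\qquad \Gamma(x)=\sum_i g_i(x).$$

This is a merit function of Brezis–Ekeland type [16]. At a current iterate $x$, define the nonnegative convex functions

$$D_i(u)=f_i(u)+f_i^*(v_i(x))-u^Tv_i(x),\qquad D_i^*(v)=f_i(u_i(x))+f_i^*(v)-u_i(x)^Tv.$$

Note that $D_i(u_i(x))=D_i^*(v_i(x))=g_i(x)$.

**Theorem 2.1.** *For all $x$ and $x'$,*

$$\tfrac14\|\mathcal H(x)+\mu x\|^2\le\Gamma(x)\le\tfrac1{2\mu}\|\mathcal H(x)+\mu x\|^2, \tag{2.2}$$

$$\Gamma(x')+\Gamma(x)=\sum_i\big[D_i(u_i(x'))+D_i^*(v_i(x'))\big]+(x'-x)^TA(x'-x). \tag{2.3}$$

*Proof.* For a gradient block, $g_i(x)$ is the suboptimality at $x^i$ of the function $y\mapsto f_i(y)-y^Th^i$. For a saddle block, it is the sum of the suboptimalities of $\varphi(\cdot,b)-h_1(\cdot)$ at $a$ and of $-\varphi(a,\cdot)-h_2(\cdot)$ at $b$. All these functions are $\mu$-strongly convex with $2$-Lipschitz derivatives. Their derivatives at the stated points are the components of $T_i(x^i)-h^i$. This gives (2.2).

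Expanding the definitions gives

$$D_i(u_i(x'))+D_i^*(v_i(x'))=g_i(x')+g_i(x)+u_i(x'-x)^Tv_i(x'-x).$$

The last terms sum to $-(x'-x)^TA(x'-x)$, which proves (2.3). □

Let $D$ be one of $D_i$ and $D_i^*$. Translate its centre, $u_i(x)$ or $v_i(x)$ respectively, to $0$. Lemma 3.1 will provide estimates $\widetilde D$ such that

$$D\le\widetilde D\le(1+\delta)D+\tau. \tag{2.4}$$

Let $\mathcal G$ consist of $0$ and the numbers $(1+\delta)^{-j}$ for $0\le j\le J$. Here $J=O(\Lambda)$ is chosen so that $\tau'=(1+\delta)^{-J}$ is a sufficiently small inverse polynomial.

**Sampling procedure.** Put $t_0=2\widetilde D(0)+\tau/\delta$. Let $t$ run through $t_0,2t_0,4t_0,\dots$, up to the first value exceeding an a priori polynomial bound for $D$ on the disc of radius $3$. For each $t$, do the following.

1. For a point $w$ on the boundary of the square $[-1,1]^2$, bisection finds $s=s(w)$ and $s'\in(s,(1+\delta)s]$ with $\widetilde D(sw)\le t<\widetilde D(s'w)$.
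2. Start from the four sides of the square. Accept a segment if the least value of $s$ at its endpoints and midpoint is at least $7/8$ of the greatest. Otherwise halve it and repeat.
3. For each accepted segment $[w,w']$, sample $\widetilde D$ at all points $\alpha s(w)w+\beta s(w')w'$ with $\alpha,\beta\in\mathcal G$.

Let $\widehat D$ be the lower convex envelope of the sampled values, equal to $+\infty$ outside the convex hull of the sample points. Convexity and (2.4) give $\widehat D\ge D$.

The multiplicative subdivision in item 2 is related to the approximation sets of Halman et al. [17].

**Algorithm 2.1 (planar sampling method).**

**Input:** $x_0=0$ and $k=0$.

**Step i:** If $(3/4)^k\le\mu^2$, return $x_k$.

**Step ii:** Form $\widehat D_i$ and $\widehat D_i^*$ at $x_k$, treating all blocks simultaneously.

**Step iii:** Let $x_{k+1}$ minimize over $X$ the explicit convex function

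$$\Psi_k(x)=\sum_i\big[\widehat D_i(u_i(x))+\widehat D_i^*(v_i(x))\big]+(x-x_k)^TA(x-x_k).$$

**Step iv:** Increase $k$ by one and return to Step i.

## 3. Convergence analysis

We record the hypotheses in their unscaled form.

**Assumption 3.1.** The system has the form (1.3), with $A$ known and monotone and $\|A\|\le L$. Each $\Phi_i$ is monotone and $L$-Lipschitz.

**Assumption 3.2.** A point $x_0\in\psi$ is given, and (1.1) has a solution within distance $R$ of it. The numbers $L$ and $R$ are known.

**Assumption 3.3.** Every block is variational, and its type is known.

**Lemma 3.1.** *At any point of polynomial norm, an estimate satisfying (2.4) can be computed with $O(\Lambda^2)$ evaluations of the block.*

*Proof.* We first compute $\nabla f_i$ and $\nabla f_i^*$ to any prescribed inverse-polynomial accuracy with $O(\Lambda)$ evaluations.

For a saddle block, each computation is a strongly monotone scalar equation, which bisection solves. For a gradient block, only $T_i(y)=h$ has to be solved. Let $y^\circ$ be its solution. At any point $c$,

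$$(T_i(c)-h)^T(c-y^\circ)\ge\tfrac\mu2\,\|T_i(c)-h\|\,\|c-y^\circ\|.$$

The central cut at $c$ therefore keeps the disc of radius $\mu\|c-y^\circ\|/2$ about $y^\circ$. By the area decrease of the planar ellipsoid method, one of $O(\Lambda)$ centres has the required accuracy. Up to a factor $2/\mu$, so does the centre with least residual.

Now let $D=D_i$; the case of $D_i^*$ is symmetric. The function $D$ vanishes at $u^\circ=\nabla f_i^*(v_i(x))$, and

$$D(u)=\int_0^1 F(s)\,ds,\qquad F(s)=\big(\nabla f_i(u^\circ+s(u-u^\circ))-v_i(x)\big)^T(u-u^\circ).$$

The integrand is nonnegative and nondecreasing. Put $s_j=1-(1+\delta)^{-j}$, so that $s_{j+1}-s_j=(1+\delta)(s_{j+2}-s_{j+1})$. The upper Riemann sum on $s_0,\dots,s_K,1$ then lies between $D(u)$ and

$$(1+\delta)D(u)+(1+\delta)^{-K}F(1).$$

Choose $K=O(\Lambda)$ so that the last term is at most $\tau/4$. Compute the sum with error at most $\tau/4$, and add $\tau/4$. The result satisfies (2.4). □

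**Lemma 3.2.** *The sampling procedure uses $O(\Lambda^5)$ estimates. For all $\|y\|\le3$,*

$$\widehat D(y/2)\le\tfrac7{12}\big(D(0)+D(y)\big)+7\tau. \tag{3.1}$$

*Proof.* Fix a level $t$. Let $C=\{D\le t\}$, and let $\gamma$ be the gauge of $C$.

We have $t\ge2D(0)+\tau/\delta$. Together with (2.1), this shows that $C$ contains a disc about $0$ of inverse-polynomial radius and lies in a disc of polynomial radius. Hence $\gamma$ has a polynomial Lipschitz constant, and $|\log\gamma|=O(\Lambda)$ on the boundary of the square. Likewise $\widetilde D(sw)\le t$ at an inverse-polynomial $s$, and $\widetilde D(sw)>t$ at a polynomial $s$. The bisection in item 1 thus takes $O(\Lambda)$ estimates.

*Accuracy of the radii.* Item 1 gives $sw\in C$ and

$$D(s'w)>\frac{t-\tau}{1+\delta}\ge(1-2\delta)t.$$

Put $\lambda=s'\gamma(w)$. If $\lambda<1$, convexity gives $D(s'w)\le\lambda t+(1-\lambda)t/2$. In every case, therefore, $\lambda>1-4\delta$. With $\widetilde\gamma(w)=1/s(w)$, we obtain

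$$\gamma\le\widetilde\gamma\le1.05\,\gamma. \tag{3.2}$$

*Number of samples.* By (3.2), $\gamma$ varies by a factor exceeding $1.08$ on every rejected segment. On each side of the square $\gamma$ is convex, so $\log\gamma$ has total variation $O(\Lambda)$. Hence only $O(\Lambda)$ segments are rejected at each depth. The Lipschitz bound limits the depth to $O(\Lambda)$.

There are thus $O(\Lambda^2)$ accepted segments, each with $O(\Lambda^2)$ samples, at each of $O(\Lambda)$ levels. This proves the count.

*Covering.* Let $[w,w']$ be accepted, and let $G$ be the greatest of its three values of $\widetilde\gamma$. Then $\gamma\le G$ at the endpoints, and $\gamma\ge5G/6$ at the midpoint.

For any point $\zeta$ of the segment, the midpoint is a convex combination of $\zeta$ and an endpoint, with weight at least $1/2$ on $\zeta$. Consequently $\gamma(\zeta)\ge2G/3$.

If $y\in C$, then $\gamma(y/2)\le1/2$. It follows that, for some accepted segment,

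$$y/2=\alpha V+\beta V',\qquad \alpha,\beta\ge0,\quad\alpha+\beta\le\tfrac34,$$

where $V=s(w)w$ and $V'=s(w')w'$ belong to $C$.

*Interpolation.* Suppose $|\alpha'-\alpha|\le\delta\alpha$ and $|\beta'-\beta|\le\delta\beta$. Then

$$\alpha'V+\beta'V'=(1-4\delta)\,y/2+4\delta\,y'',$$

where $y''$ has nonnegative coefficients in $V,V'$ whose sum is at most $15/16$. Thus $y''\in C$, and

$$D(\alpha'V+\beta'V')\le D(y/2)+4\delta t.$$

Enclose each of $\alpha$ and $\beta$ between consecutive elements of $\mathcal G$. A coefficient that is at least $\tau'$ changes by a relative amount of at most $\delta$. A smaller coefficient changes by at most $\tau'$, and by the choice of $\tau'$ such changes alter $D$ by at most $\tau$ in total. The four resulting sample points have $y/2$ in their convex hull. Therefore

$$\widehat D(y/2)\le(1+\delta)\big(D(y/2)+4\delta t+\tau\big)+\tau.$$

Choose the least level $t\ge D(y)$. Then $t\le3(D(0)+D(y))+202\tau$. Substituting this bound and $D(y/2)\le(D(0)+D(y))/2$ proves (3.1). □

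**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and let $0<\epsilon\le LR$. Algorithm 2.1 returns $x\in\psi$ with $\|\mathcal H(x)\|\le\epsilon$ after*

$$O\big(\log^8(2nLR/\epsilon)\big)$$

*evaluations of $\mathcal H$. It solves $O(\log(2LR/\epsilon))$ convex subproblems.*

*Proof.* We use the normalization of Section 2. The midpoint $x'=(x_k+\bar x)/2$ belongs to $X$. Put $Q=(\bar x-x_k)^TA(\bar x-x_k)\ge0$.

The vectors $u_i(\bar x-x_k)$ and $v_i(\bar x-x_k)$ have norm less than $3$. Lemma 3.2 and (2.3) give

$$\begin{aligned}
\Psi_k(x')&\le\tfrac7{12}\Big(2\Gamma(x_k)+\sum_i\big[D_i(u_i(\bar x))+D_i^*(v_i(\bar x))\big]\Big)+\tfrac14Q+14m\tau\\
&\le\tfrac7{12}\big(3\Gamma(x_k)+\Gamma(\bar x)\big)+14m\tau .
\end{aligned}$$

The models are upper bounds, so (2.3) also gives

$$\Gamma(x_{k+1})+\Gamma(x_k)\le\Psi_k(x_{k+1})\le\Psi_k(x').$$

By (2.2), $\Gamma(\bar x)\le\mu/2$ and $\Gamma(0)\le2/\mu$. Consequently,

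$$\Gamma(x_{k+1})\le\tfrac34\Gamma(x_k)+\tfrac\mu2,\qquad\Gamma(x_k)\le\frac2\mu\Big(\frac34\Big)^k+2\mu.$$

At termination $\Gamma(x_k)\le4\mu$. A final use of (2.2) gives $\|\mathcal H(x_k)\|\le4\sqrt\mu+\mu\le\epsilon$.

One evaluation of $\mathcal H$ serves all blocks. Each of the $O(\log(2/\epsilon))$ iterations thus costs $O(\Lambda^7)$ evaluations, by Lemmas 3.1 and 3.2. □

### 3.1. Application to overlapping terms and signal recovery

**Corollary 3.1.** *Let $\mathcal H(x)=Ax+B^T\Phi(Bx)$, where $B$ is known and $\|B\|\le1$. Suppose that $A$ and the $m$ blocks of $\Phi$ satisfy the conditions of Assumptions 3.1 and 3.3, that Assumption 3.2 holds, and that $0<\epsilon\le LR$. If each round may evaluate every $\Phi_i$ once, at a point of our choice, then $O(\log^8(2(n+m)LR/\epsilon))$ rounds give $x\in\psi$ with $\|\mathcal H(x)\|\le\epsilon$.*

*Proof.* Scale so that $L=1$. Apply Theorem 3.1 to the map

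$$(x,y,\xi)\mapsto(Ax+B^T\xi,\ \Phi(y)-\xi,\ y-Bx),$$

with the constraint $x\in\psi$. Its linear part is monotone and has norm at most $3$. The starting point $(x_0,Bx_0,\Phi(Bx_0))$ is within $\sqrt3R$ of a solution. Finally, $\|\mathcal H(x)\|$ is at most the sum of the norms of the three residuals. □

The corollary covers sums of smooth convex functions of pairs of variables on an arbitrary graph. It also covers the optimality equations of least-squares signal recovery with a known measurement matrix and smooth convex black-box penalties, when each penalty acts on one complex coefficient or one two-dimensional image gradient.

## 4. Worst-case test problems

We now drop Assumption 3.3.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every sufficiently large integer $N$, there is a family of systems satisfying Assumptions 3.1 and 3.2 such that:*

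- *all members share the same matrix $A$ and partition into blocks, with $\psi=\mathbb R^n$ and $x_0=0$;*
- *every member is $\mu$-strongly monotone, and $n,L,R,1/\mu\le N^C$;*
- *every randomized algorithm making fewer than $N$ evaluations has, on some member, probability at most $1/3$ of returning a point with $\|\mathcal H(x)\|\le\mu$.*

*In particular, for $\epsilon=\mu$, at least $(nLR/\epsilon)^{1/(4C)}$ evaluations are necessary.*

The proof encodes pointer chasing [18] as a shortest-path condition. Each pointer is stored as a weak bias spread over many blocks. The notation of this section is independent of Sections 2 and 3.

### 4.1. Construction

Let $p$ be a power of two with $N^3\le p<2N^3$. An *address* is a point of $\mathbb F_p^7$, which we also regard as a string of $q=7\log_2p$ bits.

Each address lies on $K=(p^7-1)/(p-1)\ge p^6$ affine lines, and two distinct addresses share exactly one line. There are $p^6K$ lines in total. Number the points $j$ of each line $\ell$ by ranks $\rho(\ell,j)\in\{1,\dots,p\}$.

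**The unknown blocks.** There is one block $e=(t,i,\ell)$ for every stage $0\le t<N$, bit position $1\le i\le q$ and line $\ell$. It holds $p$ signs $\sigma(e,\rho)\in\{-1,1\}$.

Define $k_e$ on $[2,2p+1]$ by

$$k_e(\theta)=2\rho+\sigma(e,\rho)\qquad(2\rho\le\theta\le2\rho+1),$$

with linear interpolation between these intervals. This function is nondecreasing and $4$-Lipschitz. On the cone $\Sigma=\{(a,b):2a\le b\le(2p+1)a\}$, set

$$T_e(a,b)=k_e(b/a)\,(-b,a),\qquad T_e(0)=0.$$

The map $T_e$ is Lipschitz on $\Sigma$ with constant $L_0=50p^2$. Write $w_\theta=(1,\theta)$. Then

$$T_e(w_\theta)^Tw_{\theta'}=k_e(\theta)(\theta'-\theta). \tag{4.1}$$

For $a,a'\ge0$, it follows that

$$\big(T_e(aw_\theta)-T_e(a'w_{\theta'})\big)^T(aw_\theta-a'w_{\theta'})=aa'\big(k_e(\theta)-k_e(\theta')\big)(\theta-\theta')\ge0.$$

Thus $T_e$ is monotone on $\Sigma$.

Let $\Pi$ be the projection onto $\Sigma$. For $\mu\in(0,1]$, to be fixed later, put $M=L_0^2/\mu$ and

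$$\widetilde T_e(y)=T_e(\Pi y)+M(y-\Pi y)+\mu y.$$

This extension is monotone. Indeed, let $\Delta$ and $\Delta'$ be the differences of $y$ and of $y-\Pi y$ between two points. The monotonicity pairing is at least

$$-L_0\|\Delta\|\|\Delta'\|+M\|\Delta'\|^2+\mu\|\Delta\|^2\ge0.$$

An evaluation of $\widetilde T_e$ depends on at most two signs, whose positions are determined by the query.

**The known coupling.** Introduce a flow variable $z(t,j,j')$ for every stage $t$ and every pair of addresses. Define linear maps $B$, $S$ and $E$ by

$$(Bz)_{(t,i,\ell)}=\sum_{j\in\ell}\sum_{j'}z(t,j,j')\,w_{2\rho(\ell,j)+j'_i},$$

$$(Sz)(t,j,j')=-\sum_{j''}z(t,j,j'')\sum_{i=1}^q\sum_{\ell\ni j}2\rho(\ell,j)\,(j'_i-j''_i),$$

$$(Ez)(t,j)=\sum_{j'}z(t,j,j')-\sum_{j''}z(t-1,j'',j).$$

The last sum is absent when $t=0$. The matrix $S$ is skew-symmetric.

Let $e_0$ be the unit vector at $(t,j)=(0,0)$. For $x=(z,v,y,\xi)$, define

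$$\mathcal H(x)=\mu x+\begin{pmatrix}z+Sz+B^T\xi-E^Tv+M\min\{z,0\}\\ Ez-e_0\\ \widetilde T(y)-\xi\\ y-Bz\end{pmatrix}, \tag{4.2}$$

where $\widetilde T$ acts block by block. This system has the form (1.3). All its linear couplings are skew-symmetric, so

$$(\mathcal H(x)-\mathcal H(x'))^T(x-x')\ge\mu\|x-x'\|^2+\|z-z'\|^2. \tag{4.3}$$

Since $\|\mathcal H(0)\|=1$, its unique zero has norm at most $R=1/\mu$.

**The random instance.** Put $j_0=0$, and choose addresses $j_1,\dots,j_N$ independently and uniformly. A sign $\sigma((t,i,\ell),\rho)$ is *marked* if the point of rank $\rho$ on $\ell$ is $j_t$.

Given the addresses, all signs are independent. Unmarked signs have mean zero. A marked sign at stage $t$ and bit position $i$ has mean

$$(-1)^{(j_{t+1})_i}\,\omega,\qquad\text{where }\omega=N^{1/4}K^{-1/2}.$$

Let $s(t,i)$ be the sum of these $K$ marked signs. Call the instance *good* if

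$$(-1)^{(j_{t+1})_i}\,s(t,i)\ge\omega K/2\quad\text{for all }t,i. \tag{4.4}$$

By Hoeffding's inequality, (4.4) fails with probability at most $Nq\,e^{-\sqrt N/8}$.

### 4.2. Analysis

**Lemma 4.1.** *There is a choice of $\mu$, depending only on $N$ and with $1/\mu\le N^{O(1)}$, such that on every good instance the address $j_N$ can be read from any point with $\|\mathcal H(x)\|\le\mu$.*

*Proof.* Let $\bar z$ be the unit flow on the edges $(t,j_t,j_{t+1})$. Put $\bar y=B\bar z$ and $\bar\xi=T(\bar y)$. Define edge costs

$$c=\bar z+S\bar z+B^T\bar\xi.$$

For an edge starting at $j_t$, formula (4.1) applies. The matrix $S$ cancels the known part $2\rho$ of $k_e$, leaving

$$c(t,j_t,j')=\bar z(t,j_t,j')+\sum_i\big(j'_i-(j_{t+1})_i\big)s(t,i).$$

This equals $1$ if $j'=j_{t+1}$. Otherwise it is at least $\omega K/2$, by (4.4).

An address $j\ne j_t$ shares only one line with $j_t$. Hence (4.1) gives

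$$c(t,j,j')\ge-W\quad(j\ne j_t),\qquad\text{where }W=6qp^2.$$

For large $N$, we have $\omega K/2\ge p^3/2\ge N(W+1)$.

Define potentials by $\bar v(t,j_t)=N-t$ and $\bar v(t,j)=-(N-t)W$ for $j\ne j_t$. In particular, $\bar v(N,\cdot)=0$. The reduced costs $r=c-E^T\bar v$ are

$$r(t,j,j')=c(t,j,j')-\bar v(t,j)+\bar v(t+1,j').$$

The three bounds on $c$ show that $r=0$ on the hidden path and $r\ge0$ on every other edge.

Consider the point $\bar x=(\bar z-r/M,\bar v,\bar y,\bar\xi)$. Since $M\min\{\bar z-r/M,0\}=-r$, substitution in (4.2) gives

$$\mathcal H(\bar x)=\mu\bar x+\big(-(I+S)r/M,\ -Er/M,\ \mu\bar y,\ Br/M\big).$$

The norms of $B,S,E,r,\bar z,\bar v,\bar y,\bar\xi$ are bounded by a fixed power of $N$, independently of $\mu$ and of the instance. Also $1/M\le\mu$. Hence there is a number $U=N^{O(1)}\ge1$ such that

$$\|\mathcal H(\bar x)\|\le U\mu,\qquad\|r/M\|\le U\mu.$$

Choose $\mu=1/(100U^2)$. If $\|\mathcal H(x)\|\le\mu$, then (4.3) gives$$\|z-\bar z+r/M\|^2\le2U\mu\|x-\bar x\|-\mu\|x-\bar x\|^2\le U^2\mu=\tfrac1{100}.$$

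Thus $\|z-\bar z\|<1/4$. The only flow exceeding $1/2$ at the last stage ends at $j_N$. □

**Lemma 4.2.** *An algorithm making fewer than $N$ evaluations of the random instance identifies $j_N$ with probability at most $p^{-7}+\sqrt q\,N^{-1/4}$.*

*Proof.* Fix the algorithm's random seed. Strengthen the oracle so that each evaluation reveals the signs on which it depends, at most two per block.

Call a marked sign at stage $t$ *early* if it is first revealed during evaluations $1,\dots,t$. Let $\mathbb P$ be the joint law of the addresses and the transcript. Let $\mathbb Q$ be the law obtained by giving every early sign mean zero and changing nothing else.

Under $\mathbb Q$, the first $k$ answers contain biased signs only from stages $t\le k-1$. Their conditional law given the addresses therefore depends only on $j_0,\dots,j_k$. This has two consequences under $\mathbb Q$:

- the output is independent of $j_N$, so it is correct with probability at most $p^{-7}$;
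- for $t\ge1$, the first $t$ queries are independent of $j_t$, since they are determined by the first $t-1$ answers.

Stage $t$ has $qp^6K$ blocks. At most $2N$ signs per block are revealed in the first $t$ evaluations, and each is marked with $\mathbb Q$-probability $p^{-7}$. The expected number of early signs over all stages is therefore at most $2N^2qK/p$.

The relative entropy of an unbiased sign with respect to a sign of mean $\pm\omega$ is $-\tfrac12\log(1-\omega^2)\le\omega^2$. The chain rule for relative entropy [19] gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{2N^2qK\omega^2}{p}\le\frac{2q}{\sqrt N}.$$

By Pinsker's inequality, the probability of any event differs under the two laws by at most $\sqrt{\mathrm{KL}/2}$. This proves the lemma. □

*Proof of Theorem 4.1.* Take the systems (4.2) for all choices of signs, with $\mu$ from Lemma 4.1. Their dimension and Lipschitz constants, as well as $R=1/\mu$, are bounded by a fixed power of $N$.

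By Lemmas 4.1 and 4.2, an algorithm making fewer than $N$ evaluations succeeds on the random instance with probability at most

$$Nq\,e^{-\sqrt N/8}+p^{-7}+\sqrt q\,N^{-1/4}.$$

Since $q=O(\log N)$, this is less than $1/3$ for large $N$. On some member of the family, the success probability is no greater than this average. □

## 5. Conclusions

For systems with a known monotone linear part and unknown monotone Lipschitz blocks of at most two variables, the existence of potentials or saddle functions changes the evaluation complexity exponentially. With them, polylogarithmically many evaluations solve the convex constrained problem. Without them, polynomially many are necessary in the worst case. Evaluation guarantees for minimization and saddle-point problems therefore do not carry over to monotone equations in general, even up to a polynomial loss.

Both theorems concern evaluation counts. The exponents $8$ and $c$ have not been optimized, the matrix in the lower bound does not have bounded row sparsity, and no claim is made about practical running time.
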